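# A Short Proof of the Complexity of the Rate-improved Inexact Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Liu, Lu and Xu (2021) showed that, under a regularity condition, a three-loop inexact augmented Lagrangian method reaches an $\varepsilon$-KKT point of a nonconvex problem in $\tilde O(\varepsilon^{-3})$ proximal gradient steps. For affine constraints their bound is $\tilde O(\varepsilon^{-5/2})$. We give a short, self-contained proof of both bounds for the same method. For the inner loop, we place the origin at the iterate being estimated, so that the usual energy directly measures a step length. For the other two loops, we complete the square in the augmented Lagrangian and use one telescoping sum over the whole run. The proof quotes no convergence theorem and never estimates the optimality gap of a subproblem. It also covers the authors' second theorem, on unbounded multipliers.

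## 1 INTRODUCTION

First-order methods for problems with functional constraints often consist of nested loops. Their analyses tend to be nested too: each loop has its own complexity theorem, whose inputs must then be bounded by the loop around it. This paper removes much of that work for the inexact augmented Lagrangian method (iALM) of Li et al. (2021).

The problem is
$$
\min_{x\in\mathbb R^n}\ \{f_0(x):=g(x)+h(x)\quad \text{s.t.}\quad c(x)=0\}. \tag{1}
$$
Here $h$ is proper, closed and convex. The function $g$ and the components of $c=(c_1,\dots,c_m)$ are smooth and may be nonconvex.

### 1.1 Related works

The augmented Lagrangian (AL) is due to Hestenes (1969) and Powell (1969). We use it in Powell's form, as a shifted quadratic penalty. Sahin et al. (2019) analyzed a first-order iALM for (1) with the regularity condition and damped dual steps used below. Li et al. (2021) obtained the bounds $\tilde O(\varepsilon^{-3})$ and $\tilde O(\varepsilon^{-5/2})$ by solving its subproblems with an inexact proximal point method (iPPM), following Kong et al. (2019). Each proximal step is computed by an accelerated proximal gradient (APG) method. Their APG bound is quoted from Li and Xu (2021), who derive it from a known rate for function values (cf. Lin and Xiao, 2014).

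Lin et al. (2022) prove bounds of the same orders for a penalty method, and Bodard et al. (2024) treat nonquadratic augmenting terms. Goyens and Grapiglia (2026) obtain $\tilde O(\varepsilon^{-3})$ for a quadratic penalty method with $h=0$, a nearly feasible start and an inner solver of assumed complexity. Zuo et al. (2026) need only $O(\varepsilon^{-2})$ oracle calls with a smoothed exact penalty. These results concern other algorithms and hypotheses. We know of no simplified proof of the theorem of Li et al.

Several of our ingredients are known, and we prove each one that we use.

- Inequality (9) and the energy in Lemma 1 are standard (Beck and Teboulle, 2009; Chambolle and Pock, 2016; Beck, 2017, Chapter 10).
- Using an iterate as the comparison point is familiar from last-iterate bounds (Shamir and Zhang, 2013). Kong et al. (2019, Proposition 8) obtain minimizer-free certificates for another accelerated scheme.
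- The one-step inequality (11) and the feasibility estimate (13) occur in Li et al. (2021). The latter goes back to Sahin et al. (2019).
- Sums across changing penalties are used for other methods by Lin et al. (2022), Aguirre et al. (2026, Lemma 3.5) and Zuo et al. (2026).

### 1.2 Contributions

The bounds are those of Li et al. Our contribution is the proof, which is simpler in three ways.

First, we center the APG energy at the last iterate. The function values cancel and a squared step length remains. This removes the passage from function gaps to distances from a minimizer, and from those distances to steps.

Second, we count the proximal steps of all outer iterations together. Their total descent is paid for by the decrease of $f_0$ and a convergent series. This replaces the iPPM complexity theorem and the uniform upper and lower bounds on the AL functions that are needed to apply it.

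Third, that series still converges when the multipliers grow polynomially. One argument therefore gives both Theorem 2 and Theorem 3 of Li et al.

**Remark 1.** The method passes a smoothness constant and a weak convexity constant to its subroutine. The proof of Li et al. begins by asserting that these constants are valid, and we record this premise as condition (5). It restricts the tuning and excludes no problem: Claim 1 gives valid constants, in their formulas, for every problem satisfying their assumptions. Some care is needed, because bounds on $c$ must cover the extrapolated points and curvature bounds must cover both signs of $c_i$. Appendix B shows that the method can otherwise cycle forever.

### 1.3 Comparison of the two proofs

Table 1 lists what each proof needs.

**Table 1.** Ingredients of the two proofs.

| | Li et al. (2021) | this paper |
|---|---|---|
| APG | quoted complexity lemma | proved from one recursion |
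| iPPM | complexity theorem in terms of the optimality gap | one-step inequality |
| AL values | two-sided bounds for each subproblem | one telescoping sum |
| multipliers | uniform bound; a second proof if they grow | any polynomial growth |
| $f_0$ on $\operatorname{dom}h$ | upper and lower bounds | lower bound only |

### 1.4 Notations, definitions, and assumptions

Norms are Euclidean, and $J_c$ is the Jacobian of $c$. For smooth $\phi$ we write $\partial(\phi+h)=\nabla\phi+\partial h$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\rho$-weakly convex* if adding $\frac\rho2\|\cdot\|^2$ makes it convex. The AL function is
$$
\mathcal L_\beta(x,y)=f_0(x)+\langle y,c(x)\rangle+\tfrac\beta2\|c(x)\|^2 .
$$
We take $0<\varepsilon\le1$ and put $\ell=1+\log(1/\varepsilon)$. Constants in $O(\cdot)$ depend neither on $\varepsilon$ nor on iteration counters, and $\tilde O$ hides powers of $\ell$.

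**Definition 1 ($\varepsilon$-KKT point).** We call $x$ an $\varepsilon$-KKT point of (1) if $\|c(x)\|\le\varepsilon$ and $\operatorname{dist}(0,\partial f_0(x)+J_c(x)^\top y)\le\varepsilon$ for some $y$.

**Assumption 1 (smoothness and weak convexity).** The functions $g,c_1,\dots,c_m$ have smoothness constants $L_0,L_1,\dots,L_m$ and weak convexity constants $\rho_0,\rho_1,\dots,\rho_m$. We take $\rho_0>0$.

**Assumption 2 (bounded domain).** The set $X=\operatorname{dom}h$ is compact, with diameter $D$.

The set $\hat X=\{2x-x':x,x'\in X\}$ is then compact and convex. It contains $x+\theta(x-x')$ for all $x,x'\in X$ and $\theta\in[0,1]$. In particular, it contains every point at which the method evaluates a gradient.

## 2 THE METHOD AND ITS SUBROUTINES

We describe the three loops of Li et al. from the inside out. All proofs are in Appendix A.

### 2.1 Accelerated proximal gradient (APG) method

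The inner loop is applied to $F=G+h$, with $G$ smooth. Its basic step is
$$
S(\bar z)=\arg\min_z\ \Big\{\langle\nabla G(\bar z),z\rangle+\tfrac L2\|z-\bar z\|^2+h(z)\Big\}.
$$

> **Algorithm 1:** $\mathrm{APG}(G,\mu,L,\delta)$
>
> Put $\alpha=\sqrt{\mu/L}$. Pick any $\bar z^{-1}\in X$ and set $z^0=\bar z^0=S(\bar z^{-1})$. For $t=0,1,\dots$:
>
> 1. Set $z^{t+1}=S(\bar z^t)$ and $\bar z^{t+1}=z^{t+1}+\frac{1-\alpha}{1+\alpha}(z^{t+1}-z^t)$.
> 2. If $\operatorname{dist}(0,\partial F(z^{t+1}))\le\delta$, return $z^{t+1}$.

Each evaluation of $S$ counts as one APG iteration.

**Lemma 1.** *Let $G$ be $\mu$-strongly convex and $L$-smooth on $\hat X$, with $0<2\mu\le L$. Then Algorithm 1 returns after at most $3+2\sqrt{L/\mu}\,\log(1+16LD/\delta)$ iterations.*

### 2.2 Inexact proximal point method (iPPM)

The middle loop is applied to $\Phi=\phi+h$, with $\phi$ smooth.

> **Algorithm 2:** $\mathrm{iPPM}(\phi,u,\rho,L_\phi,\varepsilon)$
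>
> Repeat:
>
> 1. Compute $u^+=\mathrm{APG}(\phi+\rho\|\cdot-u\|^2,\ \rho,\ L_\phi+2\rho,\ \varepsilon/4)$.
> 2. If $2\rho\|u^+-u\|\le\varepsilon/2$, return $u^+$. Otherwise replace $u$ by $u^+$.

**Lemma 2.** *Let $\phi$ be $L_\phi$-smooth and $\rho$-weakly convex on $\hat X$, with $\rho>0$, and start from $u\in X$. A step of Algorithm 2 that does not return lowers $\Phi$ by at least $\varepsilon^2/(32\rho)$. A step that returns raises $\Phi$ by at most this amount, and its output satisfies $\operatorname{dist}(0,\partial\Phi(u^+))\le\varepsilon$.*

### 2.3 Inexact augmented Lagrangian method (iALM)

The outer loop uses three fixed constants $\bar L,\rho_c,L_c\ge0$.

> **Algorithm 3:** iALM
>
> Choose $x^0\in X$, $\beta_0>0$ and $\sigma>1$, and set $y^0=0$. For $k=0,1,\dots$:
>
> 1. Put $\beta_k=\beta_0\sigma^k$ and $\phi_k=g+\langle y^k,c\rangle+\frac{\beta_k}2\|c\|^2$, and let
> $$\hat\rho_k=\rho_0+\bar L\|y^k\|+\beta_k\rho_c,\qquad \hat L_k=L_0+\bar L\|y^k\|+\beta_kL_c. \tag{2}$$
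> 2. Compute $x^{k+1}=\mathrm{iPPM}(\phi_k,x^k,\hat\rho_k,\hat L_k,\varepsilon)$.
> 3. Set $y^{k+1}=y^k+w_kc(x^{k+1})$.

Li et al. consider two dual step sizes:
$$
w_k=w_0\min\Big\{1,\frac{\gamma_k}{\|c(x^{k+1})\|}\Big\},\qquad \gamma_k=\frac{(\log2)^2\|c(x^0)\|}{(k+1)\log^2(k+2)}, \tag{3}
$$
and, for fixed $M>0$ and an integer $q\ge0$,
$$
w_k=\frac{M(k+1)^q}{\|c(x^{k+1})\|}. \tag{4}
$$
If $c(x^{k+1})=0$, the multiplier is left unchanged.

The call to iPPM presupposes that
$$
\phi_k\ \text{ is $\hat L_k$-smooth and $\hat\rho_k$-weakly convex on }\hat X. \tag{5}
$$
The next claim shows that this can always be arranged.

**Claim 1.** *Let $B_i$ bound $|c_i|$ and $\|\nabla c_i\|$ on $\hat X$. Take $\rho_i$ so that both $c_i$ and $-c_i$ are $\rho_i$-weakly convex; $\rho_i=L_i$ always works, and $\rho_i=0$ works for affine $c_i$. Then (5) holds with*
$$
\bar L=\Big(\sum_{i=1}^mL_i^2\Big)^{1/2},\qquad \rho_c=\sum_{i=1}^mB_i\rho_i,\qquad L_c=\sum_{i=1}^m(B_iL_i+B_i^2). \tag{6}
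$$

## 3 COMPLEXITY RESULTS

The link between stationarity and feasibility is the following condition, which Li et al. take from Sahin et al. (2019). It concerns only the outer iterates.

**Assumption 3 (regularity).** For a constant $v>0$ and all $k\ge1$,
$$
v\|c(x^k)\|\le\operatorname{dist}\Big(-J_c(x^k)^\top c(x^k),\ \frac{\partial h(x^k)}{\beta_{k-1}}\Big). \tag{7}
$$

The only property of the dual steps that we use is
$$
\|y^k\|=O\big((k+1)^p\big)\quad\text{for some fixed }p\ge0. \tag{8}
$$
Rule (3) gives $p=0$, because $\|y^{k+1}-y^k\|\le w_0\gamma_k$ and $\sum_k\gamma_k<\infty$. Rule (4) gives $p=q+1$.

**Theorem 1 (total complexity of iALM).** *Let Assumptions 1–3 hold. Run Algorithm 3 with constants satisfying (5) and with dual steps (3), (4), or any others satisfying (8). Then it produces an $\varepsilon$-KKT point of (1) within*
$$
O(\varepsilon^{-3}\ell^{\,p+1})=\tilde O(\varepsilon^{-3})
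$$
*APG iterations. For $c(x)=Ax-b$, where $\rho_c=0$, the bound is*
$$
O(\varepsilon^{-5/2}\ell^{\,p+1})=\tilde O(\varepsilon^{-5/2}).
$$

With rule (3) this is Theorem 2 of Li et al. (2021), and with rule (4) it is their Theorem 3.

**Remark 2.** Both exponents come from one estimate. If outer iteration $k$ calls APG $n_k$ times, then $\sum_kn_k/\hat\rho_k=O(\varepsilon^{-2})$ over the run. One call costs $\tilde O(\sqrt{\beta_k/\hat\rho_k})$, so the total is $\tilde O(\varepsilon^{-2}\max_k\sqrt{\beta_k\hat\rho_k})$. The penalty need only reach $\tilde O(\varepsilon^{-1})$. The parameter $\hat\rho_k$ is at most of that order in general, and it is $\tilde O(1)$ for affine constraints.

## 4 CONCLUSION

The complexity of the rate-improved iALM follows from an energy recursion centered at the last APG iterate and one telescoping sum. The same argument treats bounded and polynomially growing multipliers. It distinguishes affine from nonlinear constraints only in its last line.

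## A PROOFS

### A.1 Proof of Lemma 1

Ignore the stopping test, and put $z^{-1}=z^0$. Dividing $G$ and $h$ by $L$, we may assume $L=1$ and $\mu=\alpha^2$.

The point $z^{t+1}$ minimizes the $1$-strongly convex function
$$
G(\bar z^t)+\langle\nabla G(\bar z^t),\cdot-\bar z^t\rangle+\tfrac12\|\cdot-\bar z^t\|^2+h .
$$
By smoothness and strong convexity of $G$, this function lies between $F$ and $F+\frac{1-\alpha^2}2\|\cdot-\bar z^t\|^2$. Hence, for $u\in X$ and $t\ge-1$,
$$
F(z^{t+1})+\tfrac12\|z^{t+1}-u\|^2\le F(u)+\tfrac{1-\alpha^2}2\|\bar z^t-u\|^2. \tag{9}
$$

Fix $T\ge0$. Translate the space and add a constant to $F$ so that **$z^T=0$ and $F(0)=0$**. For $t\ge0$ define
$$
r^t=z^t-(1-\alpha)z^{t-1},\qquad E_t=F(z^t)+\tfrac12\|r^t\|^2 .
$$
The extrapolation rule reads $(1+\alpha)\bar z^t=z^t+r^t$. Since $0\in X$, we may take $u=(1-\alpha)z^t$ in (9):
$$
\begin{aligned}
E_{t+1}&\le F\big((1-\alpha)z^t\big)+\frac{1-\alpha^2}2\Big\|\frac{r^t+\alpha\,(\alpha z^t)}{1+\alpha}\Big\|^2\\
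&\le(1-\alpha)\Big(F(z^t)-\frac{\alpha^3}2\|z^t\|^2\Big)+\frac{1-\alpha}2\Big(\|r^t\|^2+\alpha^3\|z^t\|^2\Big)=(1-\alpha)E_t .
\end{aligned}
$$
The second line uses the $\alpha^2$-strong convexity of $F$ between $0$ and $z^t$, and the convexity of $\|\cdot\|^2$. No sign condition on $E_t$ is needed.

As $r^0=\alpha z^0$, inequality (9) with $t=-1$ and $u=0$ gives $E_0\le D^2/2$. By the choice of origin, $E_T=\frac12(1-\alpha)^2\|z^T-z^{T-1}\|^2$. Since $\alpha\le1/\sqrt2$, it follows that
$$
\|z^T-z^{T-1}\|\le(1-\alpha)^{T/2-1}D\le4De^{-\alpha T/2}. \tag{10}
$$
This bound does not depend on the origin, so it holds for every $T\ge0$.

Finally, optimality of $z^{t+1}$ gives $\bar z^t-z^{t+1}-\nabla G(\bar z^t)\in\partial h(z^{t+1})$. Thus, for $t\ge0$,
$$
\operatorname{dist}(0,\partial F(z^{t+1}))\le2\|z^{t+1}-\bar z^t\|\le2\|z^{t+1}-z^t\|+2\|z^t-z^{t-1}\|\le16De^{-\alpha t/2}.
$$
In the original scale the bound is $16LDe^{-\alpha t/2}$. It is at most $\delta$ for $t=\lceil\frac2\alpha\log(1+16LD/\delta)\rceil$, and computing $z^{t+1}$ takes $t+2$ iterations. ∎

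### A.2 Proof of Lemma 2

Lemma 1 applies to each call of APG. The function $F=\Phi+\rho\|\cdot-u\|^2$ is $\rho$-strongly convex, and some $s\in\partial F(u^+)$ has $\|s\|\le\varepsilon/4$. With $d=\|u^+-u\|$, we obtain
$$
\Phi(u)-\Phi(u^+)-\rho d^2=F(u)-F(u^+)\ge\frac\rho2d^2-\frac\varepsilon4d\ge-\frac{\varepsilon^2}{32\rho}. \tag{11}
$$
So no step raises $\Phi$ by more than $\varepsilon^2/(32\rho)$. If the step does not return, then $\rho d^2>\varepsilon^2/(16\rho)$, and (11) gives the stated decrease. If it returns, then $s-2\rho(u^+-u)\in\partial\Phi(u^+)$ has norm at most $\varepsilon/4+\varepsilon/2$. ∎

### A.3 Proof of Theorem 1

Up to an additive constant, $\mathcal L_{\beta_k}(\cdot,y^k)=\phi_k+h$ equals
$$
P_k=f_0+\frac{\|y^k+\beta_kc\|^2}{2\beta_k}\ \ge\ f_0 .
$$
The function $f_0$ is lower semicontinuous on the compact set $X$, so it is bounded below. By Lemma 2, outer iteration $k$ therefore ends after a finite number $n_k$ of APG calls.

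**Reaching an $\varepsilon$-KKT point.** At $x=x^{k+1}$, Lemma 2 provides $\xi\in\partial h(x)$ with
$$
\|\nabla g(x)+\xi+J_c(x)^\top(y^k+\beta_kc(x))\|\le\varepsilon. \tag{12}
$$
By (7), (12), (8) and compactness of $X$, there is a constant $C$ such that
$$
\beta_k\|c(x^{k+1})\|\le\frac{\|\xi+\beta_kJ_c(x)^\top c(x)\|}v\le\frac{1+\|\nabla g(x)+J_c(x)^\top y^k\|}v\le C(k+1)^p. \tag{13}
$$
Let $K\ge0$ be the first index with $C(K+1)^p\le\varepsilon\beta_K$. By (12) and (13), $x^{K+1}$ is an $\varepsilon$-KKT point. Geometric growth of $\beta_k$ gives $K=O(\ell)$. By minimality, either $K=0$ or $\beta_K<\sigma CK^p/\varepsilon$. Hence $\beta_K=O(\ell^p/\varepsilon)$.

**Counting the calls.** Adding the bounds of Lemma 2 over the $n_k$ steps gives
$$
\frac{(n_k-2)\varepsilon^2}{32\hat\rho_k}\le P_k(x^k)-P_k(x^{k+1})\le f_0(x^k)-f_0(x^{k+1})+\frac{\|y^k+\beta_kc(x^k)\|^2}{2\beta_k}.
$$
The last term is a constant for $k=0$. For $k\ge1$ it is $O(k^{2p}\sigma^{-k})$ by (8) and (13), so its sum over $k$ is $O(1)$. The values of $f_0$ telescope, and $\hat\rho_k\ge\rho_0$. Therefore
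$$
\sum_{k=0}^K\frac{n_k}{\hat\rho_k}\le O(\varepsilon^{-2})+\frac{2(K+1)}{\rho_0}=O(\varepsilon^{-2}). \tag{14}
$$

**Counting the iterations.** For $k\le K$, (2) and (8) give $\hat L_k+2\hat\rho_k=O(\beta_K)$. By Lemma 1, each call in outer iteration $k$ takes $O(\ell\sqrt{\beta_K/\hat\rho_k})$ iterations. By (14), the total is
$$
O(\ell)\sum_{k=0}^K\frac{n_k}{\hat\rho_k}\sqrt{\beta_K\hat\rho_k}
=O\Big(\ell\,\varepsilon^{-2}\sqrt{(\ell^p/\varepsilon)\max_{k\le K}\hat\rho_k}\Big).
$$
By (2), the maximum is $O(\ell^p/\varepsilon)$ in general and $O(\ell^p)$ when $\rho_c=0$. These give the two bounds. ∎

### A.4 Proof of Claim 1

The function $\langle y,c\rangle$ is smooth, and hence weakly convex, with constant $\sum_i|y_i|L_i\le\bar L\|y\|$. On $\hat X$, the gradient $c_i\nabla c_i$ of $\frac12c_i^2$ is $(B_iL_i+B_i^2)$-Lipschitz. For $u,x\in\hat X$, weak convexity of $\pm c_i$ gives
$$
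\tfrac12c_i(u)^2-\tfrac12c_i(x)^2\ge c_i(x)\big(c_i(u)-c_i(x)\big)\ge\langle c_i(x)\nabla c_i(x),u-x\rangle-\tfrac{B_i\rho_i}2\|u-x\|^2 .
$$
Thus $\frac12c_i^2$ is $B_i\rho_i$-weakly convex on $\hat X$. Adding the constants for the terms of $\phi_k$ proves (5). ∎

## B WHY THE CONSTANTS MUST BE VALID

This appendix supports Remark 1 and is not used in the proofs. Li et al. write (6) with $B_i$ taken over $X$, and with $\rho_i$ a weak convexity constant of $c_i$ alone. They also allow upper bounds to be used, and Claim 1 makes such a choice. The examples below show that neither enlargement can be omitted in general. In both, $n=m=1$, $h$ is the indicator of $X$, and the first outer iteration never ends.

**Bounds on $X$ alone do not suffice.** Let $X=[-1,96]$, $g(x)=\frac34x^2+192x$ and $c(x)=14\operatorname{dist}(x,X)^2$. Take $L_0=2$, $\rho_0=\beta_0=1$ and $x^0=96$. Since $c$ and $c'$ vanish on $X$, inequality (7) holds throughout $X$, and the bound over $X$ is $B_1=0$. The first APG call then has $L=4$, $\alpha=\frac12$ and
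$$
S(z)=\operatorname{Proj}_X\big(z/8-98(z-\operatorname{Proj}_Xz)^3\big).
$$
Started at $96$, it gives $z^0=12$, $z^1=\frac32$ and $\bar z^1=-2$. The later iterates are $96,-1,96,-1,\dots$. The residuals at $\frac32$, $96$ and $-1$ are $\frac{21}4$, $336$ and $\frac72$, so the call never returns.

**Weak convexity of $c$ alone does not suffice.** Let $X=[-1,1]$, $g(x)=-\frac12x^2$ and $c(x)=x^2-1$. Take $\rho_0=1$, $\rho_1=0$, $\beta_0=2$ and $x^0=\frac12$, so that $\hat\rho_0=1$. Inequality (7) holds at $\pm\frac12$ with $v=1$. For a center $u=\pm\frac12$, the smooth part of the proximal subproblem has derivative
$$
-x+4x(x^2-1)+2(x-u),
$$
which vanishes at $x=-u$. Algorithm 1 may start at $-u$, and it then returns $-u$. With these starts, Algorithm 2 alternates between $\frac12$ and $-\frac12$ forever.
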